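\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Identifiability of Partial Differential Equations\\ from One Trajectory and Any Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse regression finds a partial differential equation (PDE) that fits one observed trajectory, but it does not show that no other equation fits equally well. This paper proves that, for large classes of nonlinear dissipative PDEs, none does. For Fisher's equation, every invasion that starts from a localized population determines the equation among all polynomial evolution equations, of any order and degree, from an arbitrarily small space-time window. So does every nonuniform nonnegative periodic solution, outside an explicit discrete set of periods. Near any traveling wave whose speed is not one of five explicit values, the solutions that fail to determine the equation are exactly the traveling waves. For scalar polynomial PDEs of any order that satisfy a residue condition, and for all but countably many periods, we prove identifiability from every analytic periodic pattern that relaxes to a uniform state at an exponential rate. No genericity of the initial data is assumed. The proofs show that a second equation would persist under continuation around complex singularities, and that this produces more deformations than an ordinary differential equation can carry.
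\end{abstract}

\section{Introduction}
A physical law inferred from one experiment is only as convincing as the reasons for excluding its competitors. In data-driven discovery, the competitors are the combinations of terms in a dictionary. The state is assumed to obey
\begin{equation}\label{eq:pde}
u_t=F(u,u_x,u_{xx},\ldots),
\end{equation}
and $F$ is sought as a combination of monomials such as $u^2$, $uu_x$ and $u^2u_{xxx}$. The coefficients can be estimated by thresholded regression \citep{Rudy}, by an $\ell_1$ penalty \citep{Schaeffer}, or by sparse Bayesian learning (SBL), as in the $\mathrm{S}^3\mathrm{d}$ method of \citet{Yuan}. The aim of the last work is discovery without prior knowledge, which calls for conclusions that do not depend on the dictionary. Its consistency theorem assumes an orthonormal dictionary matrix. Its experiments, on Fisher's equation among others, suggest that success depends on the initial condition and on the sampling window.

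Some trajectories are certainly insufficient. A single soliton also solves a transport equation \citep{Rudy}. \citet{Scholl} showed that uniqueness among polynomial equations amounts to algebraic independence of $u,u_x,u_{xx},\ldots$, and gave a Jacobian test, which can certify at most two such functions of $(x,t)$. \citet{He} analyzed linear equations. \citet{Shumaylov} obtained uniqueness for ordinary differential equations from chaos. \citet{Boulle} proved a zero-one law: either no input identifies an analytic system, or almost every random input does. These results do not decide whether a prescribed trajectory of a nonlinear evolution PDE satisfies a second polynomial equation of arbitrary order.

The same question arises in the study of exact solutions, where a second equation is called a differential constraint. Constraints of low order have been computed for reaction-diffusion equations \citep{Clarkson,Nikitin}. Constraints that need not be algebraic are abundant, since they correspond to arbitrary parametric families of solutions \citep{Kunzinger}. We know of no earlier theorem that excludes algebraic constraints of all orders for the solutions of Fisher's equation considered here.

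This paper makes three contributions. First, Theorem~\ref{th:relax} treats scalar polynomial PDEs of any order on a periodic domain. Under a condition on two equilibria, and for all but countably many periods, every pattern that decays at an exponential rate determines the equation. The condition holds for all reaction-diffusion equations with a nonlinear polynomial reaction term. Second, Theorem~\ref{th:local} classifies the failures for Fisher's equation near a traveling wave: apart from five exceptional speeds, they are the traveling waves and nothing else. Third, Theorem~\ref{th:fisher} deduces identifiability for all localized invasions, and for all nonuniform periodic solutions outside a discrete set of periods. An invasion thus converges to a wave that cannot identify the equation, while every window at every finite time does identify it.

Both mechanisms rest on monodromy. Its use as an obstruction goes back to the nonintegrability theory of \citet{Ziglin} and \citet{Morales}. We also use expansions of the type introduced by \citet{Foias}, the singular expansions of \citet{Weiss}, and a passage to elliptic functions in the manner of \citet{Boutroux}. The nonzero exceptional speeds are the Painlev\'e speeds of \citet{Ablowitz} and their imaginary counterparts. The auxiliary heat equation $z_t=5z_{xx}$ occurs in an ansatz of \citet{Nikitin}. The new step is to show that monodromy moves a single solution in infinitely many independent directions.

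Section~\ref{sec:frame} sets up the problem and relates it to SBL. Section~\ref{sec:theory} proves the main results, with three lemmas deferred to the Appendix. Section~\ref{sec:ex} gives examples and counterexamples, and Section~\ref{sec:end} states what remains open.

\subsection{Notation}
For $P\in\C[u_0,u_1,\ldots]$ we write $P[u]=P(u,u_x,\ldots)$. The \emph{linearization} of $P$ at $u$ is the operator $\sum_j(\partial P/\partial u_j)[u]\,\partial_x^j$. We repeatedly use the following observation. Among the nonzero polynomials of order at most $d$ that annihilate $u$, one of least degree has a nonzero linearization at $u$, because its partial derivatives have smaller degree. The ring of polynomials in $q,h$ and their $t$-derivatives $q',h',q'',\ldots$ is denoted by $\C\{q,h\}$. A \emph{traveling wave} is a function of $x-ct$ with $c\in\C$.

\section{Identifiability of PDEs from Spatiotemporal Data}\label{sec:frame}

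\subsection{Model Specification}
Let $F$ in \eqref{eq:pde} be a real polynomial. A solution $u$ also solves $u_t=G[u]$ exactly when $(F-G)[u]=0$.

\begin{definition}
An analytic solution $u$ on a connected open set is \emph{identifying} if $P[u]\not\equiv0$ for every nonzero polynomial $P$.
\end{definition}

By analytic continuation, an identifying solution determines $F$ from its restriction to any open window. We use three published facts.
\begin{itemize}
\item[(F1)] The radical of a differential ideal $J\subset\C\{q,h\}$ is a finite intersection of prime differential ideals. A differential polynomial that vanishes at all holomorphic zeros of $J$ has a power in $J$ \citep{Ritt}.
\item[(F2)] Call \eqref{eq:pde} \emph{semilinear} if $F$ is a constant-coefficient parabolic linear part plus a polynomial in $u$. A solution of such an equation, possibly complex-valued, that is bounded on $\R\times[-\delta,\delta]$ has a bounded holomorphic extension to a complex neighborhood of $\R\times\{0\}$. The neighborhood and the new bound depend only on the equation, $\delta$ and the original bound \citep{Takac}.
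\item[(F3)] Let $v_t=v_{xx}+v(1-v)$ have continuous initial data $0\le v_0\le1$, with $v_0\not\equiv0$ and $v_0=O(e^{-\alpha x})$ as $x\to+\infty$ for some $\alpha>1$. Then suitable translates of $v(\cdot,t)$ converge locally uniformly, as $t\to\infty$, to the front of speed $2$ \citep{Uchiyama,Bramson}.
\end{itemize}

\subsection{Consequences for Sparse Bayesian Learning}
Take any $m$ linearly independent polynomials whose span contains $F$, and let $\theta^{\mathrm{real}}$ be the coefficient vector of $F$. Evaluating them and $u_t$ at $n$ points gives the regression $y=\Phi\theta^{\mathrm{real}}$. Let $\widetilde\Phi$ and $\widetilde y$ be numerical approximations, and put $\nu=\widetilde y-\widetilde\Phi\theta^{\mathrm{real}}$.

\begin{proposition}\label{pr:sbl}
If $u$ is identifying, then $\Phi$ has rank $m$ for almost every choice of $n\ge m$ points in any window. If $\widetilde\Phi$ has least singular value $s>0$, then every stationary point $\theta^*$ of the SBL cost of \citet{Yuan}, with noise parameter $\sigma$, satisfies
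\[
\|\theta^*-\theta^{\mathrm{real}}\|_2\le \|\nu\|_2/s+\sigma\|\widetilde\Phi\|_F/s^2 .
\]
\end{proposition}
\begin{proof}
The $m$ candidate functions are linearly independent on the window. An $m\times m$ minor of $\Phi$ is therefore a nonzero analytic function of the sample points. Stationarity gives $|\widetilde\Phi_i^T(\widetilde\Phi\theta^*-\widetilde y)|\le\sigma^2\sqrt{c_i}$. Here $c_i=\widetilde\Phi_i^T(\sigma^2I+\widetilde\Phi\Gamma\widetilde\Phi^T)^{-1}\widetilde\Phi_i$ with $\Gamma\succeq0$, so $c_i\le\sigma^{-2}\|\widetilde\Phi_i\|_2^2$. Multiplying by $(\widetilde\Phi^T\widetilde\Phi)^{-1}$ gives the bound.
\end{proof}

Thresholding therefore recovers the true terms once $\sigma$ and the approximation errors are small enough.

\begin{remark}
An identifying solution also excludes equations that involve $x$, $t$, $\sin u$ or $e^u$ polynomially. A nontrivial relation of this kind would place $u,u_x,\ldots$ in a field of finite transcendence degree over $\C$. For the same reason, an identifying solution has no finite expression in elementary and elliptic functions.
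\end{remark}

\section{Theoretical Guarantees}\label{sec:theory}
We first treat periodic solutions of general equations, by continuation in complex time. We then turn to Fisher's equation, for which continuation in complex space gives stronger conclusions.

\subsection{Relaxation on a Periodic Domain}
Write $f(u)$, $g(u)$ and $a(u)$ for the values of $F$, $\partial F/\partial u_1$ and $\partial F/\partial u_2$ at $(u,0,0,\ldots)$. For a root $r$ of $f$, define
\[
\varrho(r)=\operatorname*{Res}_{u=r}\Big(\frac af,\ \frac{af'}{f}\Big)\in\C^2 .
\]
At a simple root, $\varrho(r)=a(r)\,(1/f'(r),\,1)$.

\begin{assumption}\label{as:res}
The number $r$ is a simple real root of $f$, and $f$ has a root $r_1\in\C$ for which $\varrho(r)$ and $\varrho(r_1)$ are linearly independent.
\end{assumption}

For two simple roots, this asks for nonzero diffusion coefficients and distinct growth rates. If $a$ is a nonzero constant and $\deg f\ge2$, it holds at every simple real root. Indeed, the vectors $\varrho$ then sum to $(0,a\deg f)$, which is not parallel to $\varrho(r)$.

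Let $\Lambda(\partial_x)$ be the linearization of $F$ at $r$, so that $\Lambda(k)=f'(r)+g(r)k+a(r)k^2+\cdots$. For a period $L$, put $\kappa=2\pi/L$ and $\Lambda_j=\Lambda(i\kappa j)$.

\begin{assumption}\label{as:per}
We have $\re\Lambda_j\to-\infty$ as $|j|\to\infty$, and $\kappa$ is transcendental over the field $K$ generated by $r$ and the coefficients of $F$.
\end{assumption}

The second requirement removes countably many periods. Let $n=(n_j)$ range over the nonzero, finitely supported multi-indices on $\{j:\re\Lambda_j<0\}$, and put $e_n=\prod_j\exp(n_j(i\kappa jx+\Lambda_jt))$. For any amplitudes $A=(A_j)$, Eq.~\eqref{eq:pde} has a formal solution
\begin{equation}\label{eq:formal}
\widehat u=r+\sum_n c_nA^ne_n,\qquad c_n=1\ \text{ for } |n|=1 .
\end{equation}
The recursion for $c_n$, $|n|\ge2$, divides by $\sum_jn_j\Lambda(kj)-\Lambda(k\sum_jn_jj)$ at $k=i\kappa$. This is a polynomial in $k$ with constant term $(|n|-1)f'(r)\ne0$. Hence $c_n$ is well defined, and it is a rational function of $k$ over $K$ that is regular at $k=0$.

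\begin{lemma}\label{le:exp}
Let $u$ be a smooth $L$-periodic solution with $u-r=O(e^{-\delta t})$ in every $C^m$ norm, for some $\delta>0$. Then \eqref{eq:formal} is, for some $A$, the asymptotic expansion of $u$ as $t\to\infty$ in every $C^m$ norm. If the equation is semilinear and $u_x$ decays faster than every exponential, then $u_x\equiv0$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{th:relax}
Under Assumptions \ref{as:res} and \ref{as:per}, let $u$ be a real solution as in Lemma~\ref{le:exp}, and suppose that $u_x$ does not decay faster than every exponential. Then $P[u]\not\equiv0$ for every $P\ne0$, so $u$ is identifying if it is analytic. In particular, for a semilinear equation, a real solution as in Lemma~\ref{le:exp} is identifying if and only if it depends on $x$.
\end{theorem}
\begin{proof}
Suppose that $P[u]\equiv0$ with $P\ne0$. Then $P[\widehat u]=0$ as a formal series of exponentials.

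\emph{Step 1: reduction to two modes.} Some $A_j$ with $j\neq0$ is nonzero. Since $k=i\kappa$ is transcendental and $f'(r)a(r)\ne0$, the function $e_n$ determines $\sum n_j$, $\sum n_jj$ and $\sum n_jj^2$. In particular $A_{-j}=\overline{A_j}$, so the support of $A$ contains two consecutive elements $j_1<j_2$. Give $e_n$ the weight $\sum_jn_j(j-j_1)(j-j_2)$. This weight is well defined and additive, and it is nonnegative on the terms of $\widehat u$. The weight-zero part of $\widehat u$ is therefore annihilated by $P$. It is the power series
\[
G(Z_1,Z_2)=r+Z_1+Z_2+\cdots,\qquad Z_l=A_{j_l}e^{i\kappa j_lx+\Lambda_{j_l}t},
\]
whose coefficients lie in $K(k)$ and on which $\partial_x=k(j_1Z_1\partial_{Z_1}+j_2Z_2\partial_{Z_2})$. The identity $P[G]=0$ is a linear system over $K(k)$ for the coefficients of $P$. We may thus take these coefficients in $K[k]$ and regard $k$ as an indeterminate.

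\emph{Step 2: long waves.} Expand $G=\sum_lk^lG_l$. Then $G_0=U(Z_1+Z_2)$, where $U(W)=r+W+\cdots$ is the holomorphic solution of $f'(r)WU'=f(U)$. Write $G_l=U'(Z_1+Z_2)H_l$. The equation expresses $(Z_1\partial_{Z_1}+Z_2\partial_{Z_2}-1)H_l$ holomorphically in the earlier terms, so every $G_l$ converges near the origin.

Substitute $Z_l=\exp(j_lX+\Lambda(kj_l)t)$ and expand in $k$. We get a series $\mathbf u=\sum_lk^lu^{(l)}(X,t)$ with holomorphic coefficients. It solves \eqref{eq:pde} and $P=0$, with $\partial_x=k\partial_X$. Replace $P$ by a nonzero polynomial over $\C[k]$ of least degree that annihilates $\mathbf u$. Fix a generic point $(X_0,t_0)$. At $t=t_0$, the linearization of $P$ is $k^e(\mathcal L+O(k))$, where $\mathcal L\ne0$ is an ordinary differential operator in $X$.

Use the local coordinate $\phi=\int du/f(u)$. At $t=t_0$, the leading term of $\mathbf u$ becomes
\[
\phi_0(X)=f'(r)^{-1}\log(e^{j_1X}+e^{j_2X})+\text{const},
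\]
and $\phi_{0,XX}$ is not constant. For some polynomial $p$, the equation reads
\begin{equation}\label{eq:phi}
\phi_t=1+kg\,\phi_X+k^2\big(a\,\phi_{XX}+(af'+fp)\,\phi_X^2\big)+O(k^3).
\end{equation}

\emph{Step 3: monodromy.} Let $\Gamma$ be a loop in $\C\setminus\{f=0\}$ based at $u^{(0)}(X_0,t_0)$. The solution of $u_t=f(u)$ traverses $\Gamma$ along the complex time path $t_0+\int du/f$. Each higher coefficient of a formal solution obeys a linear ordinary differential equation in $t$, so it continues along this path. Passing from the initial profile to the final one defines a transformation $M_\Gamma\phi=\phi+\sum_{l\ge1}k^lm_l$. Each $m_l$ is a polynomial in $\phi_X,\phi_{XX},\ldots$ with coefficients holomorphic in $\phi$. These transformations compose as the loops do, and they commute with translations of $X$.

Put $\beta=\oint_\Gamma g\,du/f$. Integrating \eqref{eq:phi} to second order gives
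\[
M_\Gamma\phi=\phi+k\beta\phi_X+\tfrac12k^2\beta^2\phi_{XX}
+k^2\Big(\phi_{XX}\oint_\Gamma\frac{a\,du}{f}+\phi_X^2\oint_\Gamma\frac{af'\,du}{f}\Big)+O(k^3).
\]
The formal translation $X\mapsto X-k\beta$ removes the terms in $\beta$. Let $\mathcal G$ be the group generated by the transformations corrected in this way. The identity $P=0$ survives continuation and translation. Hence $P$ annihilates the whole $\mathcal G$-orbit of $\mathbf u(\cdot,t_0)$.

By Assumption~\ref{as:res}, loops around $r$ and $r_1$ give elements $\mathrm{id}+k^2Y+O(k^3)$ of $\mathcal G$ whose leading terms $Y$ span $\phi_{XX}$ and $\phi_X^2$. An iterated commutator of $m$ such elements has the form $\mathrm{id}+k^{2m}Y+O(k^{2m+1})$, where $Y$ is, up to sign, the corresponding iterated Lie bracket of vector fields. If $2m>e$, the coefficient of $k^{2m+e}$ in $P=0$ gives
\[
\mathcal L\big(f(u^{(0)})\,Y[\phi_0]\big)=0 .
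\]
By linearity this holds for all brackets of length $m$ in $\phi_{XX}$ and $\phi_X^2$. Now
\[
[\phi_X^2,\ \phi_{XX}^m]=m\phi_{XX}^{m-1}(\phi_X^2)_{XX}-2\phi_X(\phi_{XX}^m)_X=2m\,\phi_{XX}^{m+1}.
\]
Thus $\mathcal L$ annihilates $f(u^{(0)})\,\phi_{0,XX}^m$ for all large $m$. These functions are linearly independent, which is a contradiction.

The last statement of the theorem follows from Lemma~\ref{le:exp} and (F2).
\end{proof}

\subsection{Singular Expansions for Fisher's Equation}\label{sec:sing}
Rescaling reduces Fisher's equation with any positive coefficients to
\begin{equation}\label{eq:fisher}
v_t=v_{xx}+v(1-v).
\end{equation}
With $v=\frac12+6u$, this becomes
\begin{equation}\label{eq:u}
u_t=u_{xx}-6u^2+\gamma,\qquad\gamma=\tfrac1{24}.
\end{equation}
We expand about a complex curve $x=s(t)$. Put $\xi=x-s(t)$, $\ell=\log\xi$ and $q=-s'/5$. A series $\Psi=\sum_{n\ge0}a_n\xi^{n-2}$, with $a_0=1$ and each $a_n$ polynomial in $\ell$, solves \eqref{eq:u} exactly when
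\begin{equation}\label{eq:rec}
(n+1+\partial_\ell)(n-6+\partial_\ell)a_n=6\sum_{i=1}^{n-1}a_ia_{n-i}+5q(n-3+\partial_\ell)a_{n-1}+a_{n-2}'-\gamma\delta_{n4}
\end{equation}
for $n\ge1$. The first coefficients are
\begin{gather*}
a_1=q,\qquad a_2=-\tfrac1{12}q^2,\qquad a_3=\tfrac1{12}(q^3-q'),\qquad
a_4=-\tfrac7{48}q^4+\tfrac{19}{120}qq'+\tfrac1{10}\gamma,\\
a_5=\tfrac{79}{144}q^5-\tfrac{229}{360}q^2q'+\tfrac1{72}q''-\tfrac{11}{30}\gamma q .
\end{gather*}
At $n=6$ we get $a_6=h+\frac17b\ell$. Here $h(t)$ is arbitrary and $b=27qa_5-q^2a_4+6a_3^2+a_4'$, that is,
\begin{equation}\label{eq:b}
b=15q^6-18q^3q'+\tfrac8{15}qq''+\tfrac15q'^2-10\gamma q^2 .
\end{equation}
All later coefficients are uniquely determined elements of $\C\{q,h\}[\ell]$. We write $\Psi=\Psi(q,h)$. For a curve of constant speed $c$,
\begin{equation}\label{eq:bc}
b=c^2(36c^4-625)/37500 .
\end{equation}

Fix a nonzero polynomial $P$. Let $J\subset\C\{q,h\}$ be the differential ideal generated by the coefficients of the monomials $\xi^i\ell^j$ in $P[\Psi]$. Let $B$ be the derivation that commutes with $d/dt$ and satisfies $Bq=0$ and $Bh=b$.

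\begin{lemma}\label{le:J}
We have $BJ\subset J$. Hence, if $(q,h)$ is a zero of $J$, so is $(q,h+\tau b)$ for every constant $\tau$. Moreover, $J$ contains nonzero elements $Q_1\in\C\{q\}$ and $Q_2\in\C\{h\}$.
\end{lemma}
\begin{proof}
By uniqueness in \eqref{eq:rec}, replacing $h$ by $h+\tau b$ has the same effect on $\Psi$ as replacing $\ell$ by $\ell+7\tau$. So $BP[\Psi]=7\partial_\ell P[\Psi]$, which proves the first two claims.

Let $\mathfrak p\supset J$ be a prime differential ideal, and let $\mathbb F$ be the fraction field of $\C\{q,h\}/\mathfrak p$. Let $d$ be the order of $P$. Over $\mathbb F$, the series $\Psi$ is annihilated by a complex polynomial of order at most $d$ with nonzero linearization. Each $\C$-derivation $\delta$ of $\mathbb F$, applied to coefficients, gives an element $\delta\Psi$ of the kernel of this linearization. The constants of $\partial_\xi$ in $\mathbb F(\ell)((\xi))$ form the field $\mathbb F$, so the kernel has dimension at most $d$ over $\mathbb F$.

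The algebra generated by the coefficients of $\Psi$ contains $q$ and $h$, and it is closed under $d/dt$ by \eqref{eq:rec}. Therefore $\delta\mapsto\delta\Psi$ is injective, and $\mathbb F$ has transcendence degree at most $d$. It follows that $\mathfrak p$ contains nonzero elements of $\C\{q\}$ and of $\C\{h\}$. By (F1), taking finite products and powers gives $Q_1$ and $Q_2$.
\end{proof}

Lemma~\ref{le:J} lets us make $h$ large, and $\Psi$ then resembles an elliptic function with many poles. To use this, put $h=\lambda^{-6}$ and introduce the differential ring
\[
S=\C\{q,\lambda\}[\lambda^{-1},\mu],\qquad \mu'=\lambda'/\lambda .
\]
Grade it by giving $\lambda$ and its derivatives degree one, and $q,q',\ldots$ and $\mu$ degree zero. Let $\widehat S$ be the ring of series of homogeneous terms of increasing degree. We write $O_N$ for a series whose terms have degree at least $N$. Put $I=JS$. Let $\overline I$ be the ideal of those elements of $\widehat S$ that lie in $I+O_N$ for every $N$.

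Let $\wp(y)=y^{-2}+y^4+\cdots$ be the Weierstrass function with $\wp_{yy}=6\wp^2$, and let $\omega$ be a shortest period. The next lemma transfers the relation $P=0$ to the neighboring singular curve $x=s+\Delta$.

\begin{lemma}\label{le:pole}
There are $\Delta=\omega\lambda+O_2$ and $\widetilde\lambda=\lambda-\omega q\lambda^2+O_3$ in $\widehat S$ such that the differential homomorphism
\[
\Theta:S\to\widehat S,\qquad q\mapsto q-\Delta'/5,\quad\lambda\mapsto\widetilde\lambda,\quad\mu\mapsto\mu+\log(\widetilde\lambda/\lambda),
\]
maps $I$ into $\overline I$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{lemma}\label{le:rigid}
If $q$ and $h$ are holomorphic, $P[\Psi(q,h)]=0$ and $b(q)\not\equiv0$, then $q$ and $h$ are constant.
\end{lemma}
\begin{proof}
Work on a disc $\D$ on which $b(q)\ne0$.

\emph{Step 1: the limiting relations.} Consider the differential ideal of $S$ spanned by the lowest-degree components of the elements of $I$. It also contains the lowest-degree components of the elements of $\overline I$. Let $I_*$ be the set of its elements that do not involve $\mu$. Then $I_*$ contains $Q_1(q)$ and $Q_2^*(\lambda^{-6})$, where $Q_2^*$ is the part of $Q_2$ of highest degree.

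The derivation $B$ extends to $S$ by $B\lambda=-b\lambda^7/6$ and $B\mu=-b\lambda^6/6$. It is homogeneous and preserves $I$, so it preserves $I_*$. Define another derivation $T$, commuting with $d/dt$, by
\[
Tq=-\lambda'/5,\qquad T\lambda=-q\lambda^2,\qquad T\mu=-q\lambda .
\]
If $R\in I$ has lowest component $R_k$, then Lemma~\ref{le:pole} gives $\Theta R-R=\omega TR_k+O_{k+2}\in\overline I$. So $T$ preserves $I_*$ too.

By Lemma~\ref{le:J}, $I$ vanishes at $\lambda=\varepsilon(b+\varepsilon^6h)^{-1/6}$, $\mu=\log(\lambda/\varepsilon)$ for small $\varepsilon\neq0$. Letting $\varepsilon\to0$ shows that $(q,b^{-1/6})$ is a zero of $I_*$.

\emph{Step 2: a heat equation.} The equation $z_t=5z_{xx}$, with holomorphic Cauchy data on a curve $x=s(t)$, $t\in\D$, has a unique holomorphic solution. It is defined on $\C\times\D$ and has order of growth at most two in $x$. Indeed, if $z=\sum c_n\xi^n/n!$, then $c_{n+2}=qc_{n+1}+c_n'/5$. Cauchy estimates give $|c_n|\le C^nn^{n/2}$ locally uniformly for $n\ge1$.

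Call a solution $z$ with $z_x\not\equiv0$ \emph{admissible} if $I_*$ vanishes under the substitution
\[
q=z_{xx}/z_x,\qquad\lambda=1/z_x,\qquad d/dt=\partial_t-5q\,\partial_x .
\]
Here $d/dt$ is differentiation along the level curves of $z$, whose speed is $-5q$. Since
\begin{equation}\label{eq:zx}
(\log z_x)'=5q_x,
\end{equation}
the derivation $T$ becomes $z_x^{-1}\partial_x$. As $T$ preserves $I_*$, a solution is admissible as soon as $I_*$ vanishes along one level curve. By Step 1, the solution with
\begin{equation}\label{eq:data}
z=0,\qquad z_x^6=b\qquad\text{on }x=s(t),\quad s'=-5q,
\end{equation}
is admissible.

Invariance under $B$ gives a way to deform any admissible solution. Keep a level curve and the value of $z$ on it, replace $z_x^6$ there by $z_x^6+\tau b$, and solve the Cauchy problem again. For small $\tau$, the result is admissible.

\emph{Step 3: $z_x$ has no zeros.} Suppose that it has. If $z_{xx}$ vanished along a zero curve of $z_x$, then $z_x$ would have zero Cauchy data and would vanish identically. No such curve is a line $t=\text{const}$, by \eqref{eq:data}. So at some point we have $z_x=0$ and $z_t=5z_{xx}\ne0$. Nearby, $z=\sigma(t)+\zeta(x,t)^2$ with $\sigma'\ne0$ and $\zeta_x\neq0$.

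Choose $N$ distinct nearby times $t_j$. The level curve $x=s_j(t)$ on which $z=\sigma(t_j)$ has a square-root branch point at $t_j$, and it is regular at all other nearby times. As $t\to t_j$, we have $(s_j(t)-s_j(t_j))^2\sim-10(t-t_j)$. Along this curve, therefore, $q\to\infty$, $q'\sim5q^3$ and $q''\sim75q^5$. By \eqref{eq:b},
\begin{equation}\label{eq:fold}
b\sim(15-90+40+5)q^6=-30q^6 .
\end{equation}

On a small nearby disc that avoids all $t_j$, deform $z$ successively along these $N$ level curves, with parameters $\tau_1,\ldots,\tau_N$. This gives a holomorphic family of admissible solutions. Its derivative $\psi_j$ in $\tau_j$ at $\tau=0$ solves the heat equation, with
\[
\psi_j=0,\qquad\partial_x\psi_j=b/(6z_x^5)\qquad\text{on }x=s_j(t).
\]
The $\psi_j$ are linearly independent. To see this, continue them along a path that ends at $t_j$ and avoids the other $t_i$. The functions $\psi_i$ with $i\ne j$ remain holomorphic there. But $\partial_x\psi_j(s_j(t),t)\to\infty$ by \eqref{eq:fold}.

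On the other hand, the dimension of their span is bounded independently of $N$. Suppose that a holomorphic family of functions of $t$ satisfies a fixed autonomous algebraic differential equation of order $d$. Its parameter derivatives then solve a nonzero linearized equation of order at most $d$. The Wronskian of any $d+1$ of them vanishes identically, so they span at most $d$ dimensions at each parameter value. Apply this to $q$ and $\lambda^{-6}$ on the first level curve of the family, using $Q_1$ and $Q_2^*$. The variations of these two functions, and of the position of the curve at one time, determine $\psi_j$ linearly through its Cauchy data. Hence $N\le\operatorname{ord}Q_1+\operatorname{ord}Q_2+1$. Since $N$ was arbitrary, this is a contradiction.

\emph{Step 4: $q$ is constant.} By Hadamard's factorization theorem, $z_{xx}/z_x=\alpha(t)x+\beta(t)$. The heat equation gives $\alpha'=10\alpha^2$ and $\beta'=10\alpha\beta$. If $\alpha\equiv0$, then $q$ is constant. Otherwise $z_{xx}/z_x=-(x-x_*)/(10(t-t_*))$ for some $x_*,t_*$. On the curve $x=s(t)$ we then have $q=C(t-t_*)^{-1/2}$, and $z_x^6$ is a multiple of $(t-t_*)^{-3}$ by \eqref{eq:zx}. However, \eqref{eq:b} gives
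\[
b=C_1(t-t_*)^{-3}-10\gamma C^2(t-t_*)^{-1}.
\]
Condition \eqref{eq:data} forces $C=0$. Then $b=0$, contrary to assumption.

\emph{Step 5: $h$ is constant.} Steps 1--4 show that $bq'$ vanishes at every holomorphic zero of $J$. By (F1), a power of $bq'$ lies in $J$.

Return to the given zero, for which $q$ and $b\neq0$ are now constants. The substitution
\[
\lambda=\varepsilon(1+\varepsilon^6h)^{-1/6},\qquad\mu=-\tfrac16\log(1+\varepsilon^6h)
\]
maps $\widehat S$ to formal Laurent series in $\varepsilon$. It annihilates $I$ by Lemma~\ref{le:J}, and hence it annihilates $\overline I$. By Lemma~\ref{le:pole}, the series $\widetilde q=q-\Delta'/5$ satisfies $b(\widetilde q)\,\widetilde q\,'=0$. Since $b(\widetilde q)=b+O(\varepsilon)\ne0$, we obtain $\Delta''=0$. Grouping the terms of $\Delta=\omega\lambda+O_2$ by their degree in $h,h',\ldots$ gives
\[
\Delta=\text{const}-\tfrac16\omega\varepsilon^7\big(h+O(\varepsilon)\big)+\tfrac7{72}\omega\varepsilon^{13}\big(h^2+O(\varepsilon)\big)+O(\varepsilon^{19}).
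\]
The first bracket is linear in $h,h',\ldots$, with constant coefficients. At order $\varepsilon^7$, the equation $\Delta''=0$ gives $h''=0$. The whole first bracket then has zero second derivative, so order $\varepsilon^{13}$ gives $(h^2)''=0$. Hence $h'=0$.
\end{proof}

\subsection{Identifiability of Fisher's Equation}
The next lemma connects the formal expansions with actual solutions.

\begin{lemma}\label{le:an}
Let $u_n$ be holomorphic solutions of \eqref{eq:u} that converge uniformly near the origin of $\C^2$ to a nonconstant traveling wave $U(x-ct)$. For all large $n$ there are functions $q_n,h_n$, holomorphic on a fixed disc, with the following properties.
\begin{itemize}
\item[(1)] $q_n\to-c/5$ locally uniformly.
\item[(2)] Every polynomial that annihilates $u_n$ annihilates $\Psi(q_n,h_n)$.
\item[(3)] If $q_n$ and $h_n$ are constant, then $u_n$ is a traveling wave.
\end{itemize}
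\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{th:local}
Let $V(x-ct)$ be a nonconstant traveling wave of \eqref{eq:fisher}, holomorphic on a ball in $\C^2$, with
\[
c\notin\{0,\ \pm5/\sqrt6,\ \pm5i/\sqrt6\}.
\]
Then every holomorphic solution that is sufficiently close to it, uniformly on the ball, is either a traveling wave or identifying. The two cases exclude each other.
\end{theorem}
\begin{proof}
Otherwise, take counterexamples $u_n$ that converge to the wave. By Lemma~\ref{le:an}(1) and \eqref{eq:bc}, $b(q_n)\not\equiv0$ for large $n$. By part (2) and Lemma~\ref{le:rigid}, $q_n$ and $h_n$ are constant. By part (3), $u_n$ is a traveling wave, which is a contradiction. Finally, a traveling wave also solves $v_t=-cv_x$ for its own speed $c$, so it is not identifying.
\end{proof}

\begin{theorem}\label{th:fisher}
Let $v$ solve \eqref{eq:fisher} on $\R\times(0,\infty)$ with bounded continuous initial data $v_0\ge0$. Then $v$ is identifying in each of the following cases.
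\begin{itemize}
\item[(i)] $v_0\le1$, $v_0\not\equiv0$, and $v_0=O(e^{-\alpha x})$ as $x\to+\infty$ for some $\alpha>1$.
\item[(ii)] $v_0$ is nonconstant and $L$-periodic, and $(2\pi j/L)^2\notin\{2/3,\,3/2\}$ for all integers $j$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By (F2), the translates in (F3) form a normal family near the origin of $\C^2$. A holomorphic solution is determined by its profile at one time, so they converge to the front of speed $2$. By Theorem~\ref{th:local} and analytic continuation, $v$ is identifying or is a traveling wave. In the second case its speed would be $2$. But a nonzero wave of that speed cannot decay faster than $e^{-x}$.

(ii) The solution tends to $1$ and depends on $x$, so it is not a traveling wave. We show that suitable \emph{complex} translates converge to a wave covered by Theorem~\ref{th:local}.

The function $w=1-v$ solves $w_t=w_{xx}-w+w^2$ and decays exponentially in every $C^m$ norm. Put $k_j=2\pi j/L$, and for $y\ge0$ define the algebra norm
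\[
N(y,t)=\sum_j|\widehat w_j(t)|e^{|k_j|y}.
\]
Since $c_0|k|-k^2\le c_0^2/4$, Duhamel's formula gives, for each $c_0>0$, a $\tau>0$ such that
\begin{equation}\label{eq:smooth}
N(y,t)\le\tfrac12\quad\Longrightarrow\quad N(y+c_0\tau,t+\tau)\le2N(y,t).
\end{equation}
For large $t$, let $y(t)=\sup\{y:N(y,t)\le\frac12\}$. It is finite, and it tends to infinity by \eqref{eq:smooth}. By the last part of Lemma~\ref{le:exp}, whose proof places no restriction on $L$, the derivative $w_x$ does not decay faster than every exponential. As $\|w_x\|_\infty=O(e^{-k_1y(t)})$, there are $T_n\to\infty$ with $y(T_n)\le CT_n$.

Choose $t_n$ to minimize $y(t)+17C(t-T_n)^2/T_n$ on $|t-T_n|\le T_n/2$, up to an error $1/n$. Then $|t_n-T_n|\le T_n/4$ for large $n$. Along a subsequence, there is a real $c$ such that
\[
y(t_n+t)\ge y(t_n)+ct-o(1),
\]
locally uniformly in $t\in\R$. Applying \eqref{eq:smooth} with $c_0=|c|+1$ gives $N(y(t_n)+ct+\tau/2,\,t_n+t)\le1$ for large $n$. In particular, $N(y(t_n),t_n)=\frac12$.

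These bounds give a further subsequence along which $w(x-iy(t_n),t+t_n)$ converges. Its Fourier coefficients with $j\le0$ tend to zero. The limit is therefore $\sum_{j\ge1}\alpha_j(t)e^{ik_jx}$, with
\[
\sum_j|\alpha_j(0)|=\tfrac12,\qquad|\alpha_j(t)|\le\tfrac12e^{-k_jct}\quad(t\in\R).
\]
By (F2), the convergence also holds near the origin of $\C^2$. The system $\alpha_j'=-(1+k_j^2)\alpha_j+\sum_{0<l<j}\alpha_l\alpha_{j-l}$ is triangular. So each $\alpha_j$ is a finite sum of polynomials times real exponentials, and the bound forces $\alpha_j(t)=\alpha_j(0)e^{-k_jct}$. The limit is thus a nonconstant traveling wave of speed $-ic$. Its lowest nonzero mode gives $c=k_j+1/k_j$. This equals $5/\sqrt6$ only if $k_j^2\in\{2/3,3/2\}$. Theorem~\ref{th:local} completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Prototypical PDEs}
\subsubsection{Fisher's equation}
\citet{Yuan} study $u_t=0.1u_{xx}+u-u^2$, with initial data equal to $1$ on $[-1,1]$ and to $e^{-10(|x|-1)}$ elsewhere. After rescaling to \eqref{eq:fisher}, the decay rate is $\alpha=\sqrt{10}$. Theorem~\ref{th:fisher}(i) applies to this problem on the line. Their sixteen candidate terms can therefore be enlarged to any polynomial dictionary, and the samples can be confined to any window, without creating a second exact fit. Part (ii) covers the common period $2\pi$ for \eqref{eq:fisher}. By reflection, it also applies to no-flux boundary conditions.

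\subsubsection{Nagumo and Swift--Hohenberg equations}
Consider $u_t=du_{xx}+u(u-\alpha)(1-u)$ with $d>0$ and $0<\alpha<1$. Assumption~\ref{as:res} holds at both stable states $0$ and $1$. If $d$, $\alpha$ and $L$ are rational, Assumption~\ref{as:per} holds too. Every nonuniform periodic solution that tends to either state is then identifying. The same holds for every nonuniform periodic solution of the fourth-order equation $u_t=\varepsilon u-(1+\partial_x^2)^2u-u^3$, with rational $\varepsilon<0$ and rational $L$.

\subsection{Solutions That Are Not Identifying}
Neither Assumption~\ref{as:res} nor the condition on the period can simply be dropped from Theorem~\ref{th:relax}. For the first, $u=e^{-(1+\kappa^2)t}\cos\kappa x$ solves $u_t=u_{xx}-u$ and also $u_{xx}+\kappa^2u=0$.

For the second, we use a solution of the type found by \citet{Clarkson}. Let $z=\varepsilon e^{-3t}\sin x$ with $\varepsilon\neq0$ small, and let $E''=E^3$, $E(0)=1$, $E'(0)=0$. Then $u=z_xE(z)$ is a decaying $2\pi$-periodic solution of $u_t=u_{xx}-2u-u^3$. All its $x$-derivatives are polynomials in $z$, $z_x$, $E(z)$ and $E'(z)$, so it is not identifying. The only hypothesis that fails is the transcendence of $\kappa=1$.

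Exact multisoliton solutions of the Korteweg--de Vries equation and the sine-Gordon breather are elementary functions, so they also satisfy algebraic constraints. Discovery from such data must rely on a restricted dictionary or on a preference such as sparsity.

\section{Conclusion and Discussion}\label{sec:end}
For the trajectories treated here, the data alone exclude every competing polynomial law. Sparsity is useful for controlling noise, but it is not needed for uniqueness. Chaos is not needed either, since all of these solutions approach a front or a constant.

The results have three limitations. They are qualitative: the singular value in Proposition~\ref{pr:sbl} is positive, but it can be very small for late or narrow windows. They concern scalar equations in one space dimension, and so they leave out the Navier--Stokes and coupled Ginzburg--Landau systems. Finally, we have not classified all solutions of Fisher's equation. We conjecture that only the traveling waves and the spatially uniform solutions fail to be identifying. Lemma~\ref{le:rigid} gives no information when $b$ vanishes on every singular curve, and this case, which accounts for the excluded speeds and periods, remains open.

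\appendix
\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{le:exp}]
Decrease $\delta$ so that $\re\Lambda_j<-\delta$ whenever $\re\Lambda_j<0$. Let $\widehat u_M$ be the finite part of \eqref{eq:formal} consisting of $r$ and the terms with decay rate less than $M$. Suppose that amplitudes have been chosen so that $u-\widehat u_M=O(e^{-Mt})$ in all $C^m$ norms. This holds for $M=\delta$.

Choose $M'\in(M+\delta/2,M+\delta)$ different from all $-\re\Lambda_j$. Form $\widehat u_{M'}$ with the new amplitudes set to zero. Then $w=u-\widehat u_{M'}$ is $O(e^{-Mt})$ and satisfies
\[
w_t=\Lambda(\partial_x)w+O(e^{-M't})
\]
in all $C^m$ norms. Integrating forward shows that the Fourier modes with $\re\Lambda_j<-M'$ together contribute $O(e^{-M't})$. Integrating from infinity shows that each of the finitely many other modes is a constant times $e^{\Lambda_jt}$, plus $O(e^{-M't})$. The constant is zero unless $\re\Lambda_j\le-M$. Take these constants as the new amplitudes. The nonlinear terms that contain them are $O(e^{-(M+\delta)t})$, so the induction proceeds.

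In the semilinear case, $w=u_x$ solves $w_t=\Lambda(\partial_x)w+Vw$ with $V=f'(u)-f'(r)$. Choose $t_0$ with $\int_{t_0}^\infty\|V\|_\infty\,dt\le\frac12$. Let $\Pi_M$ be the projection onto the modes with $\re\Lambda_j\le-M$. If $w$ decays faster than every exponential, then $\mathcal N=\sup_{t\ge t_0}e^{M(t-t_0)}\|w(t)\|_2$ is finite. Integrate the modes in the range of $\Pi_M$ from $t_0$, and the others from infinity. This gives $\mathcal N\le\|\Pi_Mw(t_0)\|_2+\mathcal N/2$. Letting $M\to\infty$ yields $w(t_0)=0$. Hence $w\equiv0$ by uniqueness and analyticity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:pole}]
Put $\xi=\lambda y$, $\ell=\mu+\log y$ and $V=\lambda^2\Psi$. By \eqref{eq:rec}, $a_n$ has degree at most $n/6$ in $h,h',\ldots$. So $V=\sum_{k\ge0}V_k(y)$, where $V_k$ has coefficients in the degree-$k$ part $S_k$ of $S$. With primes taken at fixed $y$, Eq.~\eqref{eq:u} becomes
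\begin{equation}\label{eq:V}
V_{yy}-6V^2=5q\lambda V_y+\lambda^2V'-\lambda\lambda'(2V+yV_y)-\gamma\lambda^4 .
\end{equation}
Thus $V_0=\wp$, and $(\partial_y^2-12\wp)V_k$ is determined by the earlier terms. The kernel of this operator is spanned by $\wp_y$ and $2\wp+y\wp_y$, which begin with multiples of $y^{-3}$ and $y^4$. Neither power occurs in $V_1$, and substitution verifies that
\begin{equation}\label{eq:V1}
V_1=q\lambda\big(2y\wp+\tfrac12y^2\wp_y\big).
\end{equation}

Let $\mathcal A$ be the ring of functions holomorphic along the segment $(0,\omega)$ that, near each endpoint $e$, are polynomials in $\log(y-e)$ with meromorphic coefficients. It is closed under differentiation and integration. Variation of constants shows inductively that $V_k$ is the expansion at $0$ of an element of $S_k\otimes\mathcal A$. In particular, $V$ has an expansion at $\omega$, in powers of $\eta=y-\omega$ and $\log\eta$.

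We claim that, for suitable $\Delta$ and $\widetilde\lambda$, this expansion equals
\begin{equation}\label{eq:match}
(\lambda/\widetilde\lambda)^2\,(\Theta V)(\widetilde y),\qquad\widetilde y=(\lambda y-\Delta)/\widetilde\lambda=\eta+O_1 .
\end{equation}
Here $\Theta$ acts on the coefficients of the expansion of $V$ at $0$, and the result is Taylor-expanded about $\widetilde y=\eta$. Expression \eqref{eq:match} is the singular expansion about the curve $s+\Delta$, so it solves \eqref{eq:V}.

Start with $\Delta=\omega\lambda$ and $\widetilde\lambda=\lambda$. The two series agree in degree zero, by periodicity. If they agree below degree $k$, their difference in degree $k$ is an $S_k$-combination of $\wp_y$ and $2\wp+\eta\wp_y$. Corrections $\delta\Delta$ and $\delta\widetilde\lambda$ of degree $k+1$ change \eqref{eq:match} by
\[
-\frac{\delta\Delta}{\lambda}\,\wp_y-\frac{\delta\widetilde\lambda}{\lambda}\,(2\wp+\eta\wp_y)+O_{k+1}.
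\]
They can therefore remove the difference, and the claim follows by induction. For $k=1$, Eq.~\eqref{eq:V1} shows that the difference is $\omega q\lambda(2\wp+\eta\wp_y)+\frac12\omega^2q\lambda\wp_y$. Hence $\widetilde\lambda=\lambda-\omega q\lambda^2+O_3$.

Finally, reduce $P[\Psi]=P(\lambda^{-2}V,\lambda^{-3}V_y,\ldots)$ modulo $I+O_N$. The result is a finite sum of vectors in the quotient space times functions in $\mathcal A$. Its expansion at $0$ vanishes by the definition of $I$. So it vanishes identically, and its expansion at $\omega$ vanishes as well. As $N$ is arbitrary, the expansion of $P[\Psi]$ at $\omega$ has coefficients in $\overline I$. This remains true after the invertible affine change from $\eta$ to $\widetilde y$. By \eqref{eq:match}, the new coefficients are the images under $\Theta$ of the coefficients of $P[\Psi]$ at $0$. The latter generate $I$ as a differential ideal, so $\Theta I\subset\overline I$.
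\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:an}]
We use an estimate of the kind familiar from proofs of the Cauchy--Kovalevskaya theorem \citep{Walter}. Let $\zeta$ range over a convex open set that contains $\zeta_0$ and lies within distance $l$ of it. Let $H$ be bounded and holomorphic on $|t|<\rho-K|\zeta-\zeta_0|$. Cauchy's inequality, applied along the segment of integration, gives
\begin{equation}\label{eq:ck}
\Big|\int_{\zeta_0}^{\zeta}\!\int_{\zeta_0}^{\zeta_1}H_t(\zeta_2,t)\,d\zeta_2\,d\zeta_1\Big|\le\frac lK\,\sup|H| .
\end{equation}
The same bound holds with absolute values inside the integrals.

\emph{Step 1: a local solution up to the singularity.} Put $u=w^{-2}$ and $w_x^2=1+Y$. Use $(w,t)$ as independent variables, with $x=\chi(w,t)$. Then \eqref{eq:u} becomes
\begin{equation}\label{eq:hodo}
\chi_w=(1+Y)^{-1/2},\qquad Y_w=\frac{6Y}{w}+\gamma w^3-2\chi_t(1+Y)^{1/2}.
\end{equation}
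Prescribe holomorphic data $\chi_0(t),Y_0(t)$ at $w=w_0$, for $|t|<\rho$. Suppose that
\begin{equation}\label{eq:small}
|w_0|,\quad|w_0|^2/\rho,\quad\sup|Y_0|,\quad\sup|w_0\chi_0'|\quad\text{are all less than }\delta_0 ,
\end{equation}
where $\delta_0$ is a small absolute constant. Let $\Sigma$ be the interior of the convex hull of $0$ and the disc $|w-w_0|<|w_0|/2$. The problem is equivalent to
\[
Y=\Big(\frac w{w_0}\Big)^6Y_0+\int_{w_0}^w\Big(\frac w{w_1}\Big)^6\Big[\gamma w_1^3-2(1+Y)^{1/2}\Big(\chi_0'+\int_{w_0}^{w_1}\partial_t(1+Y)^{-1/2}\,dw_2\Big)\Big]dw_1 .
\]
For $w\in\Sigma$, we have $|w/w_1|\le3/2$ along the segment. Apply \eqref{eq:ck} with $l=|w_0|$ and $K=\rho/(2|w_0|)$. For small $\delta_0$, the right side is a contraction of the ball $\sup|Y|\le\frac12$. We obtain a solution on $\Sigma\times\{|t|<\rho/2\}$. The limit $s(t)=\chi(0,t)$ is holomorphic and depends continuously on the data. If $Y_0$ and $\chi_0'$ are constant, then $Y$ is independent of $t$ and $s'=\chi_0'$.

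\emph{Step 2: its expansion.} All estimates below are locally uniform in $t$. The integral equation gives $Y=O(w)$. Suppose that $Y$ is a polynomial in $w$ and $\log w$, with coefficients holomorphic in $t$, up to an error $O(w^{N-1/2})$. Integrating the first equation of \eqref{eq:hodo} gives such expansions for $\chi$ and $\chi_t$, with error $O(w^{N+1/2})$. Integrating the second with the factor $w^{-6}$ gives the same for $Y$. So complete asymptotic expansions exist. They may be differentiated in smaller sectors.

Inverting $\xi=\chi-s=w+O(w^2)$ turns $u=w^{-2}$ into a formal solution of \eqref{eq:u}. By uniqueness in \eqref{eq:rec}, it equals $\Psi(q,h)$, with $q=-s'/5$ and $h$ holomorphic. Any identity $P[u]=0$ extends to $\Sigma\times\{|t|<\rho/2\}$ and passes to this expansion.

If $q$ and $h$ are constant, the expansions of $Y$ and $\chi_t$ do not depend on $t$. Then $Y_t$ and $\chi_{tt}$ vanish to all orders at $w=0$. Differentiating \eqref{eq:hodo} in $t$ and integrating from $0$ gives, for $Z=w^{-6}Y_t$,
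\[
Z=\int_0^w\Big[(1+Y)^{1/2}\int_0^{w_1}\Big(\frac{w_2}{w_1}\Big)^6\partial_t\big((1+Y)^{-3/2}Z\big)\,dw_2-\chi_t(1+Y)^{-1/2}Z\Big]dw_1 .
\]
On the part of $\Sigma$ with $|w|<l$, and for $|t|<\rho/4-|w|$, the estimate \eqref{eq:ck} yields $\sup|Z|\le Cl\sup|Z|$. Hence $Z=0$. Then $\chi_t$ is constant, and $u$ is a traveling wave.

\emph{Step 3: reaching the singularity.} Put $\zeta=x-ct$. Fix $\rho>0$ such that $u_n\to U$ uniformly for small $\zeta$ and $|t|<2\rho$. The profile solves $U_{\zeta\zeta}+cU_\zeta=6U^2-\gamma$. If $M=|U|^{1/2}+|U_\zeta|^{1/3}$ were bounded over all continuations, then $U$ would be a bounded entire function, and so constant. Hence there are points $\zeta_m$, reached by continuation, at which $M=M_m\to\infty$.

A subsequence of $M_m^{-2}U(\zeta_m+\cdot/M_m)$ converges near the origin to a nonzero solution of $W_{yy}=6W^2$. The convergence persists along paths that avoid the poles of $W$. Such a $W$ is a Weierstrass function or $(y-y_0)^{-2}$. It has a pole, near which $W_y^2/(4W^3)\to1$. Consequently, $U$ continues along some polygonal path to a point at which $|U|$ is as large as we please and $U_\zeta^2/(4U^3)$ is as close to $1$ as we please. With the appropriate sign of $w=U^{-1/2}$, the data of the traveling wave satisfy \eqref{eq:small} there, with $\chi_0'=c$.

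Fix this path, and let $l_0$ be its length. The difference $H=u_n-U$ solves
\[
H_{\zeta\zeta}+cH_\zeta=H_t+12UH+6H^2 .
\]
Integrate twice and apply \eqref{eq:ck} with $K=\rho/(2l_0)$, on discs of a small fixed radius $l$. For small Cauchy data this gives a contraction, and the solution is bounded by a constant times the data. Finitely many such steps cover the path, and the radius in $t$ decreases by at most $\rho/2$ along it. Thus $u_n$ continues along the path for large $n$. It converges to $U$ near the endpoint, uniformly for $|t|<5\rho/4$.

The data of $u_n$ on the level curve $u_n=w_0^{-2}$ therefore converge to those of $U$, and they satisfy \eqref{eq:small} for large $n$. By uniqueness for the Cauchy problem, the solution from Step 1 is a continuation of $u_n$. Step 1 gives (1), and Step 2 gives (2) and (3).
\end{proof}

\end{document}
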